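# Exactness of Dual Estimates for Random Polynomials of High Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shor's dual quadratic estimate for the global minimum of a polynomial is always exact in one variable, but need not be exact in two or more. We study polynomials of even degree $p$ in $n$ variables, under the probability law that the Kostlan Gaussian measure induces on polynomials bounded from below. For every fixed $n$ the estimate is exact with probability tending to one as $p\to\infty$. For growing $n$ the critical degree has order $n^2/\log\log n$. Above a constant multiple of this value the estimate is exact with high probability. For $p\ge4$ below another constant multiple, it equals $-\infty$ with high probability. Shor's quadratic problem is not enlarged.

**Key words.** Dual estimates, polynomial functions, sums of squares, random polynomials.

We consider quadratic extremal problems

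$$f^*=\inf\{f_0(R): f_i(R)=0,\ i\in I\}$$

and their dual estimates

$$\Psi^*=\sup_u\ \inf_R\Big[f_0(R)+\sum_{i\in I}u_if_i(R)\Big]\le f^*.$$

Shor [18] put the global minimization of a polynomial into this form and found an algebraic criterion for the gap $f^*-\Psi^*$ to vanish. The criterion does not say whether a zero gap is the rule or the exception. Here this question is answered for one rotation-invariant law, asymptotically and up to a constant factor in the degree.

Logarithms are natural. The letters $c,C$ denote positive absolute constants, which may change from line to line.

## 1. The Global Minimization Problem for a Random Polynomial

Let a polynomial $P(x_1,\dots,x_n)$ of degree $p=2d$ attain its global minimum $P^*$. Let $\Psi^*$ be the dual estimate of its modified quadratic problem. Shor's theorem [18, Theorem 1] states that $\Psi^*=P^*$ if and only if $P-P^*$ is a sum of squares of polynomials. It follows that the estimate is exact for $n=1$. We extend this conclusion to most polynomials of high degree in any number of variables, and show how high the degree must be.

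**THEOREM 1.** *There are absolute constants $c>0$ and $N_0$ such that the random polynomial (1) below, of even degree $p$ in $n\ge1$ variables, has the following properties.*

*(a) If $p\ge N_0$ and $n^2\le c\,p\log\log p$, then $\Psi^*=P^*$ with probability at least $1-e^{-\sqrt{\log p}}$.*

*(b) If $n\ge N_0$ and $4\le p\le c\,n^2/\log\log n$, then $\Psi^*=-\infty$ with probability at least $1-e^{-n}$.*

We first define the two objects in the theorem and give an example.

The modified problem has a variable $R[a]$ for each monomial $x^a$ with $0\le a_i\le d$, where $R[0]=1$. Its objective is $P$ written as a quadratic function of these variables. Its constraints are all the identities $R[a]R[b]=R[a']R[b']$ with $a+b=a'+b'$.

We identify forms with symmetric tensors and write $\|\cdot\|$ for the Euclidean tensor norm (the Bombieri norm). A *Kostlan form* is a standard Gaussian vector for this norm:

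$$F(x_0,\dots,x_n)=\sum_{|a|=p}g_a\sqrt{p!/a!}\;x^a,$$

where the $g_a$ are independent standard normal variables. Let $S\subset\mathbb R^{n+1}$ be the unit sphere and put $F_*=\min_SF$. Our random polynomial is

$$P(x)=F(1,x)-F_*\,(1+|x|^2)^d+\gamma. \tag{1}$$

The constant $\gamma$ is arbitrary and does not affect the gap. By rotation invariance, $F$ almost surely has a minimizer on $S$ with $x_0\ne0$. Then $P$ attains its minimum $P^*=\gamma$.

Every polynomial of degree at most $p$ that is bounded from below has the form (1): take for $F$ the homogenization of $P-\inf P$. Thus the law of $P-P^*$ is supported on the whole boundary of the cone of non-negative polynomials.

**EXAMPLE.** The Motzkin polynomial $x_1^4x_2^2+x_1^2x_2^4-3x_1^2x_2^2+1$ has minimum zero and is not a sum of squares. The cone of sums of squares is closed. Hence the gap is positive for all $F$ near its homogenization of degree $p$. For $n\ge2$ and $p\ge6$, the probability of exactness is therefore less than one.

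We shall use the following notation and elementary facts. Put $e_z(x)=\langle z,x\rangle^p$, so that $\langle F,e_z\rangle=F(z)$. Let $K(f)\le\|f\|$ be the maximum of $|f|$ on the complex unit sphere. For a real form $f$ of degree $j$ in $m$ variables, integration of $|f|^2$ over that sphere gives

$$\|f\|\le\binom{m+j-1}{j}^{1/2}K(f). \tag{2}$$

For even $j$, the form $f$ is a quadratic form in $x^{\otimes j/2}$ whose matrix has Frobenius norm $\|f\|$. Consequently

$$\|f\|\,|x|^j\pm f\quad\text{are sums of squares.} \tag{3}$$

For a form $b$ of degree $p$ and $y\in S$, put

$$\|b\|_{y,r}=\sup\{|b(w)|/|w|^p:\ w\in\mathbb C^{n+1},\ |w-y|\le r/\sqrt p\}\le\|b\|.$$

Finally, let $\lambda(G)$ be the least $\lambda$ for which $G+\lambda|x|^p$ is a sum of squares. This function is sublinear, and by (3) it is 1-Lipschitz.

Theorem 1 will follow from two results, proved in Sections 2 and 3. The first is deterministic.

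**THEOREM 2.** *There are absolute constants $A,p_0$ with the following property. Let $p\ge p_0$ be even, $15000\le r\le\log p$ and $An\le r\sqrt p$. Put $\varepsilon=e^{-4r^2}$ and $\delta=\exp(-p^{1/3})$. Suppose that a form $F$ of degree $p$ in $n+1$ variables satisfies:*

*(i) $F_*\le-1+\varepsilon$ and $K(F)\le p$;*

*(ii) for every $y\in S$ one can write $F=h+b$ with real forms satisfying $\|h\|\le1$ and $\|b\|_{y,r}\le\varepsilon^2$.*

*Then $F-F_*|x|^p+\delta(|x|^p-e_z)$ is a sum of squares for every minimizer $z$ of $F$ on $S$.*

**THEOREM 3.** *Let $m$ be sufficiently large and let $p$ be even, with $4\le p\le c\,m^2/\log\log m$. Then a Kostlan form $G$ of degree $p$ in $m+1$ variables satisfies $\mathbb E\lambda(G)\ge\sqrt m\log m$.*

*Proof of Theorem 1.* We use three standard Gaussian inequalities [13].

- A 1-Lipschitz function deviates from its mean by more than $s$, on a given side, with probability at most $e^{-s^2/2}$.
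- The distance to a set of probability at least $1/2$ exceeds $s$ with probability at most $e^{-s^2/2}$.
- The expected maximum of a centered Gaussian process is monotone in the variances of its increments (Sudakov–Fernique).

We also use the fact that a cap of radius $s\le1$ in $S$ has normalized measure between $(cs)^n$ and $(Cs)^n$.

Put $U=\sqrt{n\log p}$. By Cauchy's inequality, $F$ is $epK(F)$-Lipschitz on the complex unit ball. A net of mesh $1/(6p)$ on the complex sphere, with at most $(Cp)^{2n+2}$ points, therefore gives

$$\mathbb EK(F)\le CU. \tag{4}$$

**LEMMA 1** (*about isolation*). *Let $\eta>0$. With probability at least $1-C\eta U-\eta^2$, a Kostlan form can be written as $F=G-\eta e_z$, where $z$ minimizes $G$ on $S$.*

*Proof.* The set $\mathcal A$ of such forms $F$ is closed. For two pairs $(G,z)$ and $(G',z')$, minimality gives $\langle e_z-e_{z'},G-G'\rangle\le0$. Hence $\|G-G'\|\le\|F-F'\|$.

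Thus $F\mapsto G$ is a well-defined 1-Lipschitz map of $\mathcal A$ onto the whole space. Such a map does not increase Lebesgue measure. Since $\|F\|^2=\|G\|^2-2\eta G_*+\eta^2$, we obtain

$$\Pr(\mathcal A)\ge\mathbb E\exp(\eta G_*-\eta^2/2),$$

where $G$ is now a Kostlan form. Apply $e^s\ge1+s$ and (4). ∎

**LEMMA 2.** *Let $p$ be sufficiently large. Put $r^2=\frac1{40}\log\log p$, so that $\varepsilon=e^{-4r^2}=(\log p)^{-1/10}$. With probability at least $1-\frac12e^{-\sqrt{\log p}}$, a Kostlan form satisfies*

$$K(F)\le pU/2,\qquad F_*\le-(1-\varepsilon/4)U,$$

*and for every $y\in S$ it has a decomposition $F=h+b$ with $\|h\|\le(1+\varepsilon/4)U$ and $\|b\|_{y,r}\le\varepsilon^2U$.*

*Proof.* By (4), the first inequality fails with probability at most $C/p$.

Take a maximal family $y_1,\dots,y_N\in S$ with $\langle y_i,y_j\rangle^2\le1-2(\log p)/p$ for $i\ne j$. The cap estimate gives $N\ge(cp/\log p)^{n/2}$. The correlations $\langle y_i,y_j\rangle^p$ of the values $F(y_i)$ are at most $1/p$. Comparison with independent variables yields

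$$-\mathbb EF_*\ge\sqrt{1-1/p}\,\big(\sqrt{2\log N}-C\big)\ge(1-\varepsilon/8)U.$$

The second inequality therefore fails with probability at most $e^{-\varepsilon^2U^2/128}$.

Fix $y$. By homogeneity, $\|F\|_{y,r+1}$ is at most the maximum of $|F(y+u/\sqrt p)|$ over complex $u\perp y$ with $|u|\le2r+2$. The holomorphic map $u\mapsto(y+u/\sqrt p)^{\otimes p}$ has norm at most $e^{|u|^2/2}$. On this ball its Lipschitz constant is thus at most $e^{(2r+3)^2/2}$. Comparing the real and imaginary parts of $F$ with a linear Gaussian process, we get

$$\mathbb E\|F\|_{y,r+1}\le Ce^{3r^2}\sqrt n\le\varepsilon^2U/2.$$

So the set $\{b:\|b\|_{y,r+1}\le\varepsilon^2U\}$ has probability at least $1/2$.

Let $y$ run over a net of mesh $1/\sqrt p$ with at most $(Cp)^{n/2}$ points. The probability that $F$ is farther than $(1+\varepsilon/4)U$ from one of these sets is at most

$$(Cp)^{n/2}e^{-(1+\varepsilon/2)U^2/2}\le e^{-\varepsilon U^2/8}.$$

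For an arbitrary $y$, use the decomposition at the nearest point of the net. ∎

To prove (a), put $U'=(1+\varepsilon/2)U$ and apply Lemma 1 with $\eta=\delta U'$. With the required probability the conclusions of both lemmas hold. The form $F/U'+\delta e_z$ is then minimized at $z$. It satisfies (i) and (ii), because $\delta=o(\varepsilon)$.

The assumption of (a) gives $An\le r\sqrt p$ when $c$ is small enough. Theorem 2 now says that $F-F(z)|x|^p$ is a sum of squares. In particular $F(z)=F_*$. So $P-P^*$ is a sum of squares, and Shor's theorem gives $\Psi^*=P^*$.

To prove (b), suppose that $\Psi^*>-\infty$. Some Lagrange function is then a quadratic function bounded from below, hence a constant plus a sum of squares of affine functions. After substitution of the monomials, $P$ is a constant plus a sum of squares. Its part of degree $p$ is therefore a sum of squares. This means that

$$\lambda(G)\le-F_*\le K(F),\qquad\text{where } G=F(0,\cdot).$$

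Apply Theorem 3 with $m=n-1$. Together with (4) and concentration, it gives

$$\lambda(G)>\tfrac12\sqrt m\log m>K(F)$$

with probability at least $1-e^{-n}$. Theorem 1 is proved. ∎

By Hilbert's theorem [11], exactness holds for all polynomials only when $n=1$, $p=2$ or $(n,p)=(2,4)$. Parrilo and Sturmfels [17] nevertheless observed exactness in experiments with another random family. In the opposite direction, Blekherman [6] proved that sums of squares are rare among non-negative forms when $p\ge4$ is fixed and $n\to\infty$. Bhattiprolu, Guruswami and Lee [5] obtained gaps for random tensors of order up to $n^{1-o(1)}$. In that range (b) is essentially known. Its new content is the range up to $cn^2/\log\log n$, which by (a) is optimal up to the constant.

Nie [15] proved generic exactness of Lasserre's hierarchy, under an Archimedean assumption, at some finite level. This level is bounded in terms of the conditioning of the problem in [20]. Cartis and Zhu [7] obtain exactness at the lowest level under sufficient regularization of the objective. Part (a) concerns the lowest level without such regularization. We know of no earlier result of this kind, even for $n=2$.

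## 2. The Problem of Representing a Form of High Degree as a Sum of Squares

We prove Theorem 2 by constructing local representations and averaging them against a squared polynomial kernel. Such kernels were used by Fang and Fawzi [9]. Lemma 3 rests on the same phenomenon as the low-degree approximation of Kostlan forms by Diatta and Lerario [8]. The passage to high powers in Lemma 4 is an idea from [3, 4].

Put $J=\lfloor r\sqrt p/A\rfloor$. Then $J\ge n$, $J\ge\sqrt p/A$ and $J\log p=o(p)$. We call a quantity *negligible* if it is at most $e^{-cp}p^{CJ}$ in absolute value.

Let $\Sigma_q$ be the cone of functions on $S$ that are sums of squares of polynomials of degree at most $q$. Write $f\succeq_q0$ if the uniform distance from $f$ to $\Sigma_q$ is negligible. Such relations can be added and averaged. Multiplication by an element of $\Sigma_{q'}$ bounded by $p^{CJ}$ changes $q$ into $q+q'$.

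Put $\psi_y=|x|^2-\langle x,y\rangle^2$. On $S$, both $\psi_y$ and $1-\psi_y$ are sums of squares of linear forms. The classical Markov–Lukács representation on an interval therefore shows that

$$\text{a polynomial of degree}\le q\text{ in }\psi_y,\text{ non-negative on }[0,1],\text{ lies in }\Sigma_q. \tag{5}$$

**LEMMA 3** (*about reduction of the degree*). *Let $j\le d$, and let $f$ be a positive semidefinite quadratic form in $v(x)=x^{\otimes j}$ whose matrix has norm at most $p^{CJ}$. Then $f\succeq_{p/8}0$.*

*Proof.* We have $\cos^j\theta=\mathbb E\cos((\xi_1+\dots+\xi_j)\theta)$ for independent random signs $\xi_i$. By Hoeffding's inequality, $s^j$ is within $2e^{-p/64}$ on $[-1,1]$ of a polynomial of degree at most $p/8$. For an $L^2$-normalized spherical harmonic $Y$ of higher degree, it follows that

$$\Big|\int vY\Big|^2=\iint\langle x,y\rangle^jY(x)Y(y)\le2e^{-p/64}.$$

At most $p^{n+1}$ basis harmonics occur in $v$. So $v$ differs negligibly in $L^2$ from its projection $\bar v$ onto degrees at most $p/8$. By rotation invariance, $|v-\bar v|$ is constant on $S$. It remains to substitute $\bar v$ for $v$ in $f$. ∎

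From now on $q=p/8+3J$, and

$$t_{y,\rho}=p\psi_y/\rho^2,\qquad\tau_{y,\rho}=t_{y,\rho}^J+t_{y,\rho}^{3J}.$$

**LEMMA 4.** *Let $y\in S$, $1\le\rho\le\log p$ and $0<a\le1$. Let $g$ be a form of degree $p$ with $K(g)\le2p$. Suppose that $|g(y+w)|\le a$ for all complex $w\perp y$ with $|w|\le24\rho/\sqrt p$. Then*

$$g+3a+3\tau_{y,\rho}\succeq_q0. \tag{6}$$

*If $g$ and its gradient vanish at $y$, then also*

$$g+a(1-e_y)+3\tau_{y,\rho}\succeq_q0. \tag{7}$$

*Proof.* Choose coordinates $x=(x_0,x')$ with $y=(1,0)$. Write $g=\sum_jx_0^{p-j}g_j(x')$ and $t=t_{y,\rho}$.

*Terms with $j>2J$.* Split $x^{\otimes d}$ isometrically into the blocks

$$v_i=\binom di^{1/2}x_0^{d-i}(x')^{\otimes i}.$$

On $S$, the numbers $|v_i|^2$ form the binomial distribution with parameters $d$ and $\psi_y$. Put $i=\lfloor j/2\rfloor$ and $i'=\lceil j/2\rceil$. The $j$th term equals $v_i^TH_jv_{i'}$, where $H_j$ has Frobenius norm $\|g_j\|\big(\binom di\binom d{i'}\big)^{-1/2}$.

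Averaging over the phase of $x_0$ shows that this term has modulus at most $K(g)$ on the complex unit sphere. Take $|x'|^2=i'/(d+1)$. Both $i$ and $i'$ are then modes of the binomial distribution, so $|v_i||v_{i'}|\ge1/(d+1)$. By (2),

$$\|H_j\|\le2p(d+1)\binom{J+j}{J}^{1/2}\le2p^2\,4^J\binom iJ.$$

Here we used $\binom{J+j}J\le(4ei/J)^J\le16^J\binom iJ$.

Thus the sum of these terms is bounded below, as a quadratic form in $(v_0,\dots,v_d)$, by the negative of

$$2p^34^J\sum_l\binom lJ|v_l|^2.$$

On $S$ this expression equals $2p^34^J\binom dJ\psi_y^J$. It is a multiple of $t^J$ with coefficient at most $2p^3(6\rho^2/J)^J\le1$. Lemma 3 gives

$$\sum_{j>2J}x_0^{p-j}g_j+t^J\succeq_q0. \tag{8}$$

*Terms with $j\le2J$.* Put $\varphi_j(u)=g_j(\rho u/\sqrt p)$ and $T(u)=|u|^{2J}+|u|^{6J}$. Cauchy's inequality gives $K(\varphi_j)\le a24^{-j}$. We claim that

$$\varphi_j+a2^{-j}(|u|^2+T)\quad\text{is a sum of squares for }2\le j\le2J. \tag{9}$$

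For $j=2$ this is clear. For $j\ge3$, Euler's identity gives $\varphi_j=a2^{-j}u^TB(u)u$, where

$$B=\frac{2^j}{aj(j-1)}\nabla^2\varphi_j.$$

Cauchy's inequality in the ball of radius 3 shows that $B(u)$ has operator norm at most $4^{-j}$ for complex $|u|\le1$.

Put $\nu=\lceil J/(j-2)\rceil$ and $i=\nu(j-2)+1$, so that $J\le i\le3J$. The univariate polynomial $1+s+s^{2\nu}$ is non-negative, hence a sum of squares. So $u^T(I+B+B^{2\nu})u$ is a sum of squares.

The form $u^TB^{2\nu}u$ has degree $2i$, and by (2) its norm is at most $2^{(n+2i)/2}4^{-2i}\le1$. By (3), $|u|^{2i}-u^TB^{2\nu}u$ is a sum of squares. So is $T-|u|^{2i}$, which is a polynomial in $|u|^2$ non-negative on $[0,\infty)$. Adding these three sums of squares proves (9).

Summing (9), we find that

$$\sum_{j=2}^{2J}\varphi_j+\frac a2(|u|^2+T)\qquad\text{and}\qquad\sum_{j=0}^{2J}\varphi_j+3a+2T$$

are sums of squares. For the second we also use the sums of squares $\varphi_0+a$, $\varphi_1+\frac a2(1+|u|^2)$ and $1+T-|u|^2$.

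Substitute $u=\sqrt p\,x'/(\rho x_0)$ and multiply by $x_0^p$. Each expression becomes $x_0^{p-6J}$ times an element of $\Sigma_{3J}$ bounded by $p^{CJ}$. By Lemma 3 it is $\succeq_q0$. The same lemma gives

$$(1-x_0^{p-2i})t^i\succeq_q0\quad(i=0,J,3J),$$

$$1-x_0^p-\tfrac12x_0^{p-2}t=\sum_{l\ge1}|v_l|^2-\rho^{-2}|v_1|^2\succeq_q0.$$

Together with (8), these relations prove (6) and (7). ∎

The next lemma is a real version of the product test of Harrow and Montanaro [10]. The induction follows Soleimanifar and Wright [19]. We use Banach's theorem [1]: a real symmetric multilinear form attains its maximum modulus on unit vectors when all its arguments coincide.

**LEMMA 5.** *Let $h$ be a form of degree $2d$ with $\|h\|\le1$, and let $0<\varepsilon<1/32$. If $h$, regarded as a matrix on $(\mathbb R^{n+1})^{\otimes d}$, has an eigenvalue below $-1+4\varepsilon$, then $\|h+e_z\|\le11\sqrt\varepsilon$ for some $z\in S$.*

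*Proof.* For a unit tensor $g$, let $\omega(g)$ be its largest squared inner product with a product of unit vectors. Let $\pi(g)=\|\Pi(g\otimes g)\|^2$, where $\Pi$ symmetrizes each pair of corresponding factors in the two copies. We claim that

$$1-\pi(g)\ge(1-\omega(g)^2)/4.$$

For one factor both sides vanish. Otherwise take a singular value decomposition $g=\sum\sqrt{\mu_i}\,a_i\otimes b_i$ in the first factor, with $\mu_1$ largest. Symmetrizing the first pair leaves squared norm $(1+\sum\mu_i^2)/2\le(1+\mu_1)/2$. The component along $a_1\otimes a_1$ loses a further $\mu_1^2(1-\pi(b_1))$ under the other projections. By induction,

$$1-\pi(g)\ge\frac{1-\mu_1}2+\mu_1^2\,\frac{1-\omega(b_1)^2}4\ge\frac{1-\mu_1^2\omega(b_1)^2}4.$$

The claim follows because $\omega(g)\ge\mu_1\omega(b_1)$.

Now let $g$ be a unit eigenvector for the given eigenvalue. It is a symmetric tensor, and $\|h+g\otimes g\|^2\le8\varepsilon$. Since $\Pi h=h$, we have $\pi(g)\ge1-8\varepsilon$, so $\omega(g)\ge1-32\varepsilon$. Banach's theorem provides $z\in S$ with $\|g\otimes g-e_z\|^2=2-2\omega(g)\le64\varepsilon$. The triangle inequality finishes the proof. ∎

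**LEMMA 6.** *Let $f$ be a form of degree $p$ with $0\le f\le3p$ on $S$, $f(z)=0$ for some $z\in S$, and $f\succeq_d0$. Then $f+\eta\psi_z|x|^{p-2}$ is a sum of squares for a negligible $\eta\ge0$.*

*Proof.* For an integer $j$, the even part of an element of $\Sigma_j$ is the restriction of a sum of squares of forms of degree $j$. To see this, split each polynomial into its even and odd parts, multiply the parts of the wrong parity by $x_0,\dots,x_n$, and homogenize.

Hence $f$ is negligibly close to $|g|^2$ for a vector $g$ of forms of degree $d$. Since $g(z)$ is negligible, we may subtract $g(z)\langle z,x\rangle^d$ and assume that $g(z)=0$.

Choose $z=(1,0)$. The negligible form $E=f-|g|^2$ vanishes with its gradient on the $x_0$-axis. Taylor's formula gives

$$E=\sum_{i,j\ge1}x_ix_jE_{ij},\qquad E_{ij}=\int_0^1(1-s)\,(\partial_i\partial_jE)(x_0,sx')\,ds.$$

By Banach's theorem, $|E_{ij}|\le\eta_1:=p^2\max_S|E|$ on $S$.

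Let $Z(\langle x,y\rangle)$ be the reproducing kernel of the forms of degree $p-2$ in $L^2(S)$. Its modulus is at most the dimension of this space, hence at most $p^n$. By (5),

$$p^n\eta_1\pm E_{ij}(x)=\int\big[p^n\eta_1\pm E_{ij}(y)Z(\langle x,y\rangle)\big]\,dy\in\Sigma_{d-1}.$$

Multiply by $(x_i\pm x_j)^2/4$ and sum over both signs and all $i,j$. This shows that $E+np^n\eta_1\psi_z|x|^{p-2}$ is a sum of squares. ∎

*Proof of Theorem 2.* Put $f=F-F_*|x|^p$, $\rho=r/15000$ and $\tau_y=\tau_{y,\rho}$. We first show that

$$f+3\tau_y+6\cdot2^{-J}\succeq_q0\quad\text{for every }y\in S, \tag{10}$$

and that the term $6\cdot2^{-J}$ can be omitted when $y$ minimizes $F$.

Take the decomposition $F=h+b$ at $y$. If the matrix of $h$ has no eigenvalue below $-1+4\varepsilon$, then $h+1-4\varepsilon\succeq_q0$ by Lemma 3. Since $e^{r^2/2}\varepsilon^2\le\varepsilon$, relation (6) applies to $b$ with $a=\varepsilon$. By (i), we get $f+3\tau_y\succeq_q0$.

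Otherwise Lemma 5 gives $z_0\in S$, which we choose with $\langle z_0,y\rangle\ge0$, such that

$$\|F+e_{z_0}\|_{y,r}\le12\sqrt\varepsilon. \tag{11}$$

Suppose first that $|z_0-y|\ge200\rho/\sqrt p$. Then $s:=\sqrt{p\psi_y(z_0)}\ge100\rho$. For $w$ as in Lemma 4,

$$|e_{z_0}(y+w)|\le\exp(-s^2/2+24\rho s)\le e^{-100}.$$

So (6) applies to $F$ with $a=1/6$, and again $f+3\tau_y\succeq_q0$.

Suppose finally that $|z_0-y|<200\rho/\sqrt p$. Let $z_1$ minimize $F$ on the cap $|x-z_0|\le1/\sqrt p$. From (11) and $F(z_1)\le F(z_0)$ we get

$$e_{z_0}(z_1)\ge1-24\sqrt\varepsilon,\qquad|F(z_1)+1|\le12\sqrt\varepsilon.$$

Thus $z_1$ lies in the interior of the cap, and $\|e_{z_1}-e_{z_0}\|\le7\varepsilon^{1/4}$. The form $g=F-F(z_1)e_{z_1}$ vanishes with its gradient at $z_1$, and $\|g\|_{y,r}\le31\varepsilon^{1/4}$.

We have $201\rho+24\cdot600\rho\le r$ and $31\varepsilon^{1/4}e^{r^2/2}\le1/2$. Hence (7) applies to $g$ at $z_1$, with radius $600\rho$ and $a=1/2$. On $S$,

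$$f=(F(z_1)-F_*)+|F(z_1)|(1-e_{z_1})+g.$$

Since $1-e_{z_1}\succeq_q0$, it follows that

$$f+3\tau_{z_1,600\rho}\succeq_q0. \tag{12}$$

The inequality of quadratic forms $\psi_{z_1}\le2\psi_y+2|y-z_1|^2|x|^2$ shows that

$$\tfrac12(t_{y,\rho}+\tfrac12)-t_{z_1,600\rho}\in\Sigma_1.$$

Factoring a difference of powers and using (5), we get $t_{y,\rho}^i+2^{-i}-t_{z_1,600\rho}^i\in\Sigma_i$. So (12) implies (10).

If $y$ is a global minimizer, then (11) gives $e_{z_0}(y)\ge1-24\sqrt\varepsilon$. We may then take $z_1=y$ in (12), and no constant term is needed.

We now average (10). Put $M=\lfloor p/(32J)\rfloor$ and

$$\kappa_y(x)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^{8J},\qquad\cos\theta=\langle x,y\rangle.$$

This is a polynomial in $\psi_y$ of degree at most $p/8$, and $0\le\kappa_y\le\min\{1,(M^2\psi_y)^{-4J}\}$. By (5), both $\kappa_y$ and $1-\kappa_y$ lie in $\Sigma_{p/8}$. Since $p/(\rho M)^2\le C/A^2$, for large $A$ we have

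$$\kappa_y\tau_y\le(C/A^2)^J\min\{M^2\psi_y,(M^2\psi_y)^{-J}\}.$$

Because $J\ge n$, summation over dyadic caps bounds the integral of the last minimum by $(C/M)^n$. The cap $\theta\le1/M$ gives $\int\kappa_y\,dy\ge2^{-8J}(c/M)^n$. We can therefore fix the absolute constant $A$ so that

$$\int\kappa_y\tau_y\,dy\le2^{-J}\int\kappa_y\,dy,\qquad\kappa_y\tau_y\le2^{-J}p^2\psi_y. \tag{13}$$

Both integrals are independent of $x$. Multiplying (10) by $\kappa_y$ and integrating over $y$ gives

$$f+9\cdot2^{-J}\succeq_{q+p/8}0.$$

Let $z$ minimize $F$. Multiply this relation by $1-\kappa_z$, multiply $f+3\tau_z\succeq_q0$ by $\kappa_z$, and add. Markov's inequality for derivatives gives $1-\kappa_z\le p^2\psi_z$. Using (5), (13) and $q+p/4\le d$, we obtain

$$f+12p^22^{-J}\psi_z\succeq_d0.$$

By Lemma 6, $f+\delta\psi_z|x|^{p-2}$ is a sum of squares for large $p$. So is $|x|^p-e_z-\psi_z|x|^{p-2}$. Theorem 2 is proved. ∎

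## 3. The Problem of Bounding a Random Form in Many Variables

We reduce Theorem 3 to a Boolean problem, and test its representations against a truncated likelihood ratio. This is the method of pseudo-calibration [2], with a moment calculation of the kind presented in [12].

We shall need to replace a positive semidefinite matrix function by a positive semidefinite polynomial of low degree. That step goes back to Lee, Raghavendra and Steurer [14]. The idea of writing the smoothed function as $BB^T$ plus a small remainder, with $B$ still smooth, is taken from [21, Theorem 3.4], where it is used on the Boolean cube. We prove a Gaussian version sufficient for our purpose.

For matrix functions of a standard Gaussian vector, $\|\cdot\|_j$ denotes the $L^j$ norm of the Frobenius norm. The sign $\preceq$ denotes the usual order of symmetric matrices. We use the hypercontractive inequality [16]: a polynomial of degree $D$ in independent Gaussian variables or signs satisfies $\|f\|_j\le(j-1)^{D/2}\|f\|_2$ for $j\ge2$. By Minkowski's inequality it also holds for polynomials with values in a Hilbert space.

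**LEMMA 7.** *There is an absolute constant $C_0$ with the following property. Let $L=2^s$ and $D$ be integers with $s\ge2$ and $1\le D\le L$, and put*

$$\rho^2=2^{-L/D}\,\frac{D}{C_0s^3L}.$$

*Let $Q$ be a measurable $N\times N$ matrix function on a Euclidean space, with $0\preceq Q\preceq I$. Put $Q_\rho(g)=\mathbb EQ(\rho g+\sqrt{1-\rho^2}\,Z)$, where $Z$ is standard Gaussian. Then there is an everywhere positive semidefinite matrix polynomial $\widetilde Q$ of degree at most $2D$ such that*

$$\|Q_\rho-\widetilde Q\|_{4/3}\le4N\,3^{D/2}2^{-L/2}.$$

*Proof.* Write $H_tV(g)=\mathbb EV(g+\sqrt t\,Z)$ and $[V]=VV^T$. We allow countably many columns in $V$, provided that $[V]$ is bounded. Parseval's identity for Hermite polynomials reads

$$H_t[V]=\sum_\alpha\frac{t^{|\alpha|}}{\alpha!}\,[\partial^\alpha H_tV]. \tag{14}$$

For $i=0,\dots,s$ we construct decompositions

$$H_{t_i}Q=[H_{2^i}V]+W,\qquad[V]\preceq e^{k_i}I,\qquad0\preceq W\preceq\varepsilon_iI, \tag{15}$$

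where $\varepsilon_i=2^{-2^i-1}$, and $t_i,k_i$ do not depend on $Q$. For $i=0$ take $t_0=1$, $k_0=0$ and $V=Q$. This works because $0\le x-x^2\le1/4$ on $[0,1]$.

For the induction step put $\sigma=2^i$. Apply (15) to $Q$ and then to $W/\varepsilon_i$. By (14), $H_{t_i}[H_\sigma V]=[H_\sigma V_1]$ for some $V_1$ with $[V_1]=H_{t_i}[V]$. Joining columns, we obtain

$$H_{2t_i}Q=[H_\sigma V_2]+W_2,\qquad[V_2]\preceq2e^{k_i}I,\qquad0\preceq W_2\preceq\varepsilon_i^2I.$$

Apply $H_a$ with $a=s\sigma$, and expand $H_a[H_\sigma V_2]$ by (14). Put

$$j_0=\frac{k_i+\log(2/\varepsilon_i^2)}{\log(1+1/s)}.$$

Comparison with (14) for $H_{a+\sigma}[V_2]$ bounds the sum of the terms with $|\alpha|>j_0$ by

$$(1+1/s)^{-j_0}\,2e^{k_i}I=\varepsilon_i^2I.$$

We add these terms to the remainder, which is then at most $\varepsilon_{i+1}I$.

The other terms form $[H_{2\sigma}V_3]$, where $V_3$ has the blocks $\sqrt{a^{|\alpha|}/\alpha!}\;\partial^\alpha H_{a-\sigma}V_2$ for $|\alpha|\le j_0$. By (14) once more,

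$$[V_3]\preceq\Big(\frac s{s-1}\Big)^{j_0}2e^{k_i}I.$$

This completes the step, with

$$t_{i+1}=2t_i+s2^i,\qquad k_{i+1}\le\frac{2s}{s-1}k_i+C2^i.$$

Hence $t_s\le s^2L$ and $k_s\le CsL$. After rescaling the argument, (15) becomes

$$H_{1/2}Q=[B]+W,\qquad B=H_\sigma V,$$

with $\sigma\ge1/(2s^2)$, $[V]\preceq e^{CsL}I$ and $0\preceq W\preceq2^{-L}I$. In particular $[B]\preceq I$.

Let $b_j$ be the squared $L^2$ norm of the Hermite component of $B$ of degree $j$, for the Gaussian measure of covariance $I/2$. By (14),

$$\sum_jb_j\le N,\qquad\sum_j(1+2\sigma)^jb_j\le Ne^{CsL}.$$

So $\sum_{j>j_1}b_j\le N2^{-L}$ for some $j_1\le Cs^3L$.

Regard $B(\rho g+\sqrt{1/2-\rho^2}\,Z)$ as a function of $(g,Z)$. Let $\widetilde B$ be its projection onto degrees at most $D$ in $g$. The squared norm $b_j$ is distributed over the degrees in $g$ by the binomial law with parameters $j$ and $2\rho^2$. For large $C_0$, therefore,

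$$\|B-\widetilde B\|_2^2\le N(2e\rho^2j_1/D)^D+N2^{-L}\le2N2^{-L}.$$

Put $\widetilde Q=\mathbb E_Z[\widetilde B]$. Treat $B$ and $\widetilde B$ as functions of $g$ with values in the Hilbert space of matrix functions of $Z$. Hölder's inequality and hypercontractivity give

$$\|Q_\rho-\widetilde Q\|_{4/3}\le\sqrt N\,2^{-L}+\sqrt{2N2^{-L}}\,(1+3^{D/2})\sqrt N,$$

which implies the assertion. ∎

*Proof of Theorem 3.* Put $\Lambda=2\sqrt m\log m$ and suppose that $\mathbb E\lambda(G)<\Lambda/2$. For a large absolute constant $A_1$, chosen at the end, set

$$k=\min\{p,\lfloor\log\log m\rfloor\}\ge4,\qquad\beta=(\log m)^{-A_1/k}\le e^{-A_1},$$

$$\ell=\lceil\beta^2m\rceil,\qquad N=\sum_{i\le\ell}\binom mi\le(e/\beta^2)^\ell.$$

Choose $L=2^s$ with $\beta m\le L<2\beta m$, and put $D=\lfloor L/(4k)\rfloor$. If $A_1$ and then $m$ are large, we have $k\le\ell$, $L/D\le5k$ and $N\le e^{L/20}$. If also $c$ is small enough, then

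$$\sqrt{pk}\le e^{-4}\beta^6m. \tag{16}$$

Indeed, when $k=p$ this follows from $\beta\ge(\log m)^{-A_1/4}$. Otherwise $\beta\ge e^{-2A_1}$ and $pk\le cm^2$.

*Reduction to a Boolean problem.* Keep only the following terms of $G$:

$$G_g=\sqrt{p!/(p-k)!}\;x_0^{p-k}\sum_{I\subseteq\{1,\dots,m\},\ |I|=k}g_Ix^I.$$

By Jensen's inequality, $\mathbb E\lambda(G_g)<\Lambda/2$. Let $\mathcal G$ be the set of $g$ for which both $\Lambda|x|^p\pm G_g$ are sums of squares. Concentration gives

$$\Pr(g\notin\mathcal G)\le2e^{-m(\log m)^2/2}. \tag{17}$$

For $\xi\in\{-1,1\}^m$ put $x(\xi)=(\cos\theta,\ \xi\sin\theta/\sqrt m)$, where $0<\theta\le\pi/4$ and $\sin^2\theta=k/(2p)$. Let $\chi(\xi)$ be the unit vector $\binom mk^{-1/2}(\xi^I)_{|I|=k}$. Then $G_g(x(\xi))=w\langle g,\chi(\xi)\rangle$, where $w>0$ and

$$1\ge w^2=\frac{p!}{(p-k)!}\Big(1-\frac k{2p}\Big)^{p-k}\Big(\frac k{2pm}\Big)^k\binom mk\ge(2e^2)^{-k}.$$

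Let $g\in\mathcal G$. Write $\Lambda|x|^p-G_g=|v|^2$, where $v$ is a vector of forms of degree $d$. On the sphere, $|v|^2\le2\Lambda$. The Taylor polynomial of $v(x(\xi))$ in $\theta$ at zero, of order $\ell-1$, is a polynomial $\bar v(\xi)$ of degree less than $\ell$. Bernstein's inequality for trigonometric polynomials gives

$$|v-\bar v|\le\sqrt{2\Lambda}\,\eta,\qquad\eta=(d\theta)^\ell/\ell!.$$

Since $d\theta\le\sqrt{pk}$, inequality (16) gives $\eta N^2\le e^{-\ell}\le1/6$.

The difference $\Lambda-w\langle g,\chi\rangle-|\bar v|^2$ has degree at most $2\ell$, and its modulus on the cube is at most $6\Lambda\eta$. It has at most $N^2$ multilinear coefficients, so the sum of their moduli is at most $\Lambda$. For $|I|\le2\ell$, each function $1\pm\xi^I$ is the square of a polynomial of degree at most $\ell$ on the cube. Hence $2\Lambda-w\langle g,\chi\rangle$ is a sum of such squares.

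Let $a(\xi)$ be the vector of the $N$ multilinear monomials of degree at most $\ell$. We have obtained positive semidefinite matrices $Q(g)$ with

$$a(\xi)^TQ(g)a(\xi)=\Big(1-\frac{w\langle g,\chi(\xi)\rangle}{2\Lambda}\Big)\mathbf 1_{\mathcal G}(g). \tag{18}$$

Choosing the solution of least norm makes $Q$ measurable. Averaging over $\xi$ gives $\operatorname{tr}Q\le1$, so Lemma 7 applies.

*The test.* Put $t^2=(D/e)\beta^{-k/2}$. Let $\phi_\xi(g)$ be the Hermite projection of the positive function $\exp(t\langle g,\chi(\xi)\rangle-t^2/2)$ onto degrees at most $2D$. Define

$$\mathcal M(g)=\mathbb E_\xi\,\phi_\xi(g)\,a(\xi)a(\xi)^T.$$

The matrix $\widetilde Q$ is positive semidefinite and has degree at most $2D$. Therefore

$$\mathbb E\operatorname{tr}(\mathcal M\widetilde Q)\ge0. \tag{19}$$

For independent uniform $\xi,\xi'$ put $X=\langle\chi(\xi),\chi(\xi')\rangle$. Then

$$\mathbb E_g\,\phi_\xi\phi_{\xi'}=\sum_{j\le2D}(t^2X)^j/j!.$$

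The variable $X$ is a polynomial of degree $k$ in the signs $\xi_i\xi_i'$, with $\|X\|_2=\binom mk^{-1/2}$. Hypercontractivity gives $\|X\|_j\le(jk/m)^{k/2}$. Since $2Dk\le\beta m$, for $1\le j\le2D$ we have

$$\frac{t^{2j}\,\mathbb E|X|^j}{j!}\le\Big(\frac{et^2}j\Big(\frac{jk}m\Big)^{k/2}\Big)^j\le2^{-j}.$$

Thus $\|\mathcal M\|_2^2\le2N^2$ and $\|\mathcal M\|_4\le3^D\sqrt2\,N$. By Lemma 7,

$$|\mathbb E\operatorname{tr}\mathcal M(Q_\rho-\widetilde Q)|\le6N^26^D2^{-L/2}=o(1), \tag{20}$$

because $N\le e^{L/20}$ and $D\le L/16$.

Next, $1\le t\le m$, so $\|\phi_\xi\|_2\le e^{Cm\log m}$. By (17) and Hölder's inequality, removing the indicator from (18) changes $\mathbb E\operatorname{tr}(\mathcal MQ_\rho)$ by $o(1)$. Since $\mathbb E\phi_\xi=1$ and $\mathbb E\,\phi_\xi\langle g,\chi(\xi)\rangle=t$, we find

$$\mathbb E\operatorname{tr}(\mathcal MQ_\rho)=1-\frac{w\rho t}{2\Lambda}+o(1).$$

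Together with (19) and (20), this gives $w\rho t\le3\Lambda$.

On the other hand, the bounds for $w$, $\rho$ and $t$ give

$$(w\rho t)^2\ge\frac{m\,\beta^{1-k/2}}{C^k(\log m)^3}\ge m(\log m)^{A_1/4-\log C-3},$$

where $C\ge1$ does not depend on $A_1$. Here we used $4\le k\le\log\log m$. Choose $A_1$ so that the last exponent is at least 3. For large $m$ this contradicts $(3\Lambda)^2=36m(\log m)^2$. Theorem 3 is proved. ∎

## 4. Final Remarks

The proofs also apply to the minimization of a Kostlan form on the sphere, whose lowest-level sum-of-squares estimate is $-\lambda(F)$. With the probabilities stated in Theorem 1, this estimate equals $F_*$ in case (a). In case (b) its modulus exceeds $|F_*|$ by a factor at least $c\sqrt{\log n}$, with probability tending to one.

The results are asymptotic, and our constants are far too large to explain experiments in small degrees. They concern the law (1), and other distributions of the coefficients may behave differently. We have found the order $n^2/\log\log n$ of the critical degree, but we do not know whether the transition occurs at a single constant multiple of it.

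## References

1. Banach, S. (1938), Über homogene Polynome in $(L^2)$, *Studia Mathematica* **7**, 36–44.
2. Barak, B., S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin (2019), A Nearly Tight Sum-of-Squares Lower Bound for the Planted Clique Problem, *SIAM Journal on Computing* **48**, 687–735.
3. Barvinok, A. (2002), Estimating $L^\infty$ Norms by $L^{2k}$ Norms for Functions on Orbits, *Foundations of Computational Mathematics* **2**, 393–412.
4. Bhattiprolu, V., M. Ghosh, V. Guruswami, E. Lee and M. Tulsiani (2017), Weak Decoupling, Polynomial Folds, and Approximate Optimization over the Sphere, *Proceedings of FOCS*.
5. Bhattiprolu, V., V. Guruswami and E. Lee (2017), Sum-of-Squares Certificates for Maxima of Random Tensors on the Sphere, *Proceedings of APPROX/RANDOM*.
6. Blekherman, G. (2006), There Are Significantly More Nonnegative Polynomials than Sums of Squares, *Israel Journal of Mathematics* **153**, 355–380.
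7. Cartis, C. and W. Zhu (2026), When Is Polynomial Optimization SoS-Exact? Sufficient Regularization and Strict Gram Representations, arXiv:2611.12697.
8. Diatta, D. N. and A. Lerario (2022), Low-Degree Approximation of Random Polynomials, *Foundations of Computational Mathematics* **22**, 77–97.
9. Fang, K. and H. Fawzi (2021), The Sum-of-Squares Hierarchy on the Sphere and Applications in Quantum Information Theory, *Mathematical Programming* **190**, 331–360.
10. Harrow, A. W. and A. Montanaro (2013), Testing Product States, Quantum Merlin-Arthur Games and Tensor Optimization, *Journal of the ACM* **60**, Article 3.
11. Hilbert, D. (1888), Über die Darstellung definiter Formen als Summe von Formenquadraten, *Mathematische Annalen* **32**, 342–350.
12. Kunisky, D., A. S. Wein and A. S. Bandeira (2019), Notes on Computational Hardness of Hypothesis Testing: Predictions Using the Low-Degree Likelihood Ratio, arXiv:1907.11636.
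13. Ledoux, M. and M. Talagrand (1991), *Probability in Banach Spaces*, Springer, Berlin.
14. Lee, J. R., P. Raghavendra and D. Steurer (2015), Lower Bounds on the Size of Semidefinite Programming Relaxations, *Proceedings of STOC*; arXiv:1411.6317.
15. Nie, J. (2014), Optimality Conditions and Finite Convergence of Lasserre's Hierarchy, *Mathematical Programming* **146**, 97–121.
16. O'Donnell, R. (2014), *Analysis of Boolean Functions*, Cambridge University Press.
17. Parrilo, P. A. and B. Sturmfels (2003), Minimizing Polynomial Functions, in *Algorithmic and Quantitative Real Algebraic Geometry*, DIMACS Series **60**, 83–99.
18. Shor, N. Z. (1992), Dual Estimates in Multiextremal Problems, *Journal of Global Optimization* **2**, 411–418.
19. Soleimanifar, M. and J. Wright (2022), Testing Matrix Product States, *Proceedings of SODA*.
20. *Quantitative Bounds on the Exact Relaxation Order of the Sum-of-Squares Hierarchy* (2026), arXiv:2612.20930.
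21. *Exponential Lower Bounds for Linear and Semidefinite Formulations and Their Approximations via Bounded Independence* (2026), arXiv:2612.35578.
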